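# The Limits of a Secret Matrix: A Sharp PAC Sample Budget for Transformed Data from a Known Gaussian Pool

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how many samples an owner can protect by multiplying them all by one secret invertible real matrix, as in the private transforms of Xiao and Devadas. We use their PAC security metric. The adversary is computationally unbounded and knows a pool of $N$ candidate records, but not which ones were transformed or in what order. The records are independent standard Gaussian vectors in $\mathbb R^d$, with $d\le N=e^{o(d)}$, and the key is independent of them.

The best sample budget over all key distributions is $(1+o(1))\sqrt{12\,d\log N}$. Above it, one attack reconstructs samples with probability $1-o(1)$, whatever the key. Below it, an explicit key with polynomial condition number holds the reconstruction probability under any prescribed constant. Transforming a fixed number $p$ of patches separately divides the budget by $p$.

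When $\log N\le d^{1/3}$, the best budget for keys of condition number at most $\kappa$, for any $\kappa\ge2$, is $\Theta(\min\{\kappa^2\log N,\sqrt{d\log N}\})$. The uniform ternary key protects only $O(\log N)$ samples.

**CCS CONCEPTS:** Security and privacy → Information-theoretic techniques.

**KEYWORDS:** privacy; transformed data; PAC security; sharp thresholds

## 1 INTRODUCTION

Transforming data before outsourcing it is an inexpensive alternative to learning under encryption [1, 2, 4]. In the scheme of Xiao and Devadas [1], the owner replaces every sample $x\in\mathbb R^d$ by $xW$, where the secret key $W$ has random entries in $\{0,\pm1\}$. The first layer of a network can absorb $W^{-1}$, so no expressive power is lost. For Transformers, each of $p$ patches has its own key. Security is measured by the number of transformed samples that can be exposed before an adversary can approximate a plaintext. Under a Gaussian prior, [1] states a budget of order $d$.

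Two questions arise from that work. The first concerns the key. The ternary matrix was chosen to replace a numerically less stable key from [2]. How much security can *any* key provide, and what does numerical stability cost? The second concerns shuffling. Sections 2.5 and 7.3 of [1] consider an adversary who has candidates for the plaintexts but lacks their correspondence with the ciphertexts. A PAC analysis combining the unknown correspondence with the unknown key is left open there.

We answer both questions for a Gaussian pool of candidates. Linear algebra suggests a budget near $d$: for $m\le d$, every list of $m$ distinct candidates is mapped to the observed ciphertexts by some invertible matrix. Over a finite field, a uniform invertible key does make all linearly independent lists indistinguishable. Over the reals, no key distribution comes close to this.

Our contributions, for $d\le N=e^{o(d)}$ and keys independent of the pool, are as follows.

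1. We give one exhaustive-search attack that defeats every key distribution after $(1+o(1))\sqrt{12d\log N}/p$ samples, for any fixed number $p$ of patches.
2. We construct keys of polynomial condition number that come within any fixed fraction of this bound. The constant 12 is therefore exact.
3. For $p=1$ and $\log N\le d^{1/3}$, we determine the tradeoff between condition number and budget up to constants. Condition number $(d/\log N)^{1/4}$ already gives a budget of order $\sqrt{d\log N}$, against $O(\log N)$ for the ternary key.

Section 2 describes the model. Section 3 gives the sharp budget, and Section 4 the tradeoff. Section 5 discusses related work and Section 6 concludes. The main proofs are in the appendices.

**Notations:** Logarithms are natural. We write $\mathcal I$ for mutual information and $\mathcal H$ for entropy, discrete or differential. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, $\langle A,B\rangle=\operatorname{tr}A^TB$, and $s_{\min}$ the least singular value. A *Gaussian matrix* has independent $\mathcal N(0,1)$ entries. The Wishart law $\mathcal W_m(r)$ is the law of $XX^T$ for an $m\times r$ Gaussian matrix $X$. Limits are as $d\to\infty$, and "w.h.p." means with probability $1-o(1)$.

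## 2 SUMMARY OF THE FRAMEWORK

### 2.1 PAC Security with a Candidate Pool

The pool consists of the rows of an $N\times d$ Gaussian matrix $Z$. Throughout,
$$N\ge d,\qquad \log N=o(d),\qquad 0<\epsilon\le0.7\sqrt d .$$
Fix a number $p$ of patches, each of dimension $n=d/p$. A *key distribution* $Q$ is any law on invertible block-diagonal matrices $W$ with $p$ blocks of size $n\times n$. The blocks may depend on each other, but $W$ is independent of $Z$. The case $p=1$ is the fully connected transform.

**Definition 2.1.** Draw $x,x_1,\dots,x_m$ independently and uniformly from the pool, and independently draw $W\sim Q$. Set
$$\mathrm{succ}(Q,m)=\sup_{Adv}\ \Pr\big(\|Adv(Z,xW,x_1W,\dots,x_mW)-x\|<\epsilon\big).$$
The transform is $(\epsilon,\delta)$-PAC secure for $m$ samples if $\mathrm{succ}(Q,m)<1-\delta$.

This is inequality (2) of [1], with the uniform prior on the pool and the probability also averaged over the pool. By Markov's inequality, a value close to 0 or 1 gives the same conclusion for most individual pools.

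### 2.2 From Approximation to Linkage

For an injection $\pi:[m]\to[N]$, let $Z_\pi$ consist of rows $\pi(1),\dots,\pi(m)$ of $Z$. Let $\sigma$ be a uniform injection, and put $X=Z_\sigma$ and $Y=XW$.

Define $\mathrm{link}(Q,m)$ as the best probability of guessing $\sigma(1)$ from $(Z,Y)$. By symmetry, it is also the best expected fraction of correctly guessed entries of $\sigma$. Both succ and link are nondecreasing in $m$.

**Lemma 2.2.** *If $m\to\infty$ and $m=o(N)$, then for some $m'=(1-o(1))m$, uniformly in $Q$,*
$$\mathrm{link}(Q,m')-o(1)\le\mathrm{succ}(Q,m)\le\mathrm{link}(Q,m+1)+o(1).$$

*Proof.* Since $\log N=o(d)$, w.h.p. all distances between pool records are $(1+o(1))\sqrt{2d}>2\epsilon$. Approximating $x$ is then equivalent to identifying it. Repeated draws are visible in the ciphertexts. Given the pattern of repetitions, the distinct records, listed starting with $x$, form a uniform injection. The expected number of repetitions is $O(m^2/N)=o(m)$. ∎

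### 2.3 Contrast with the Gaussian Prior

Our prior is an empirical version of the Gaussian prior in Theorems 1 and 2 of [1]. It gives the adversary more knowledge, so our results do not contradict those statements. As in those theorems, only features are released. As in inequality (2) of [1], the estimator is arbitrary and need not be the inverse of a key.

Independence of the key and the pool cannot simply be dropped. If $N=d$, the key $Z^{-1}O$, with $O$ Haar orthogonal, hides $\sigma$ perfectly.

## 3 THE OPTIMAL SAMPLE BUDGET

### 3.1 An Attack on Every Key

The *frame* of an $m\times n$ matrix, $m\le n$, is the orthogonal $m\times m$ matrix obtained by applying Gram–Schmidt to its first $m$ columns. Define
$$\rho_i=\frac{m+1-2i}{2}\quad(1\le i\le m),\qquad \|\rho\|^2=\frac{m^3-m}{12}.$$
A superscript $(l)$ denotes the columns of patch $l$.

**Algorithm 1: Frame Attack**

1. For each patch, compute the frame $U_l$ of $Y^{(l)}$ and set $R_l=U_l\operatorname{diag}(\rho)U_l^T$.
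2. Output an injection $\pi$ that maximizes
$$\mathrm{Score}(\pi)=\sum_{l=1}^p\big\langle R_l,\ Z^{(l)}_\pi (Z^{(l)}_\pi)^T\big\rangle .$$

**Lemma 3.1.** *The joint law of $\sigma$, the frames $U_l$ and the Gram matrices $Z^{(l)}(Z^{(l)})^T$ is the same for every key.*

*Proof.* Fix the key and factor each block as $O_lP_l$, with $O_l$ orthogonal and $P_l$ upper triangular with positive diagonal. Right multiplication by $P_l$ does not change a frame. Replacing each $Z^{(l)}$ by $Z^{(l)}O_l$ preserves the law of $Z$ and the Gram matrices. So the joint law is the one for $W=I$. ∎

The frame carries information about the plaintext. Along its $i$-th vector, the columns of $X^{(l)}$ have expected total energy $n+2\rho_i$. An unrelated list of records has expected energy $n$. This bias is worth about $m^3/(12n)$ nats per patch, while identifying $\sigma$ takes about $m\log N$ nats. The two quantities balance at
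$$m_*=\frac{\sqrt{12\,d\log N}}{p}.$$

### 3.2 A Matching Private Transform

We now build a key that reveals little more than a frame. Fix an integer $k$. Split $[m]$ into consecutive intervals $I_1,\dots,I_k$ whose sizes differ by at most one, and let $I_{k+1}=\{m+1,\dots,n\}$. Let $D$ be diagonal, with value $a_i=d^{-2(i-1)}$ on $I_i$. Independently for each patch, use the block
$$O\,D\,\Gamma, \tag{1}$$
where $O$ is Haar orthogonal and $\Gamma$ is an independent Gaussian matrix, conditioned to have its singular values in $[1/d,d]$. The key has condition number at most $d^{2k+2}$.

The scales are separated so that the randomness in each interval masks the contributions of all later intervals.

### 3.3 The Threshold

**THEOREM 1.** *Let $d\le N=e^{o(d)}$. Fix $p$ and $\eta,\alpha\in(0,1)$.*

*(a) If $m\ge(1+\eta)m_*$, then $\mathrm{succ}(Q,m)=1-o(1)$, uniformly over all key distributions $Q$.*

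*(b) There is a constant $C=C(\eta,\alpha)$ such that, for all large $d$, some key distribution $Q$ with condition number at most $d^C$ satisfies $\mathrm{succ}(Q,m)\le\alpha$ for all $m\le(1-\eta)m_*$.*

*Hence, for every fixed $\delta\in(0,1)$, the largest number of samples for which some key distribution is $(\epsilon,\delta)$-PAC secure is $(1+o(1))m_*$.*

The proof is in Appendix B. For a sense of scale, take $d=3072$ and $N=50{,}000$, the dimensions of CIFAR-10. Then $m_*\approx632$ for $p=1$ and $m_*\approx39$ for $p=16$. These are values of the leading term, not finite-size guarantees.

**Remark 1:** The transforms of [1] quantize their output. Part (b) survives any such post-processing. Part (a) survives rounding errors of up to $d^{-2}s_{\min}(W)$ per entry (Appendix B.4).

## 4 THE PRICE OF A WELL-CONDITIONED KEY

In this section $p=1$. A well-conditioned key preserves inner products well enough to allow a second attack. Let $\mathrm{off}(A)$ denote $A$ with its diagonal set to zero. The *Gram attack* outputs an injection that maximizes
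$$f_\pi=\big\langle\mathrm{off}(YY^T),\ \mathrm{off}(Z_\pi Z_\pi^T)\big\rangle .$$
The matching key has only two distinct singular values:
$$W=O\operatorname{diag}(I_r,\ \kappa^{-1}I_{d-r})\,O',\qquad r=m+3+\lceil d/\kappa^2\rceil, \tag{2}$$
where $O$ and $O'$ are independent Haar orthogonal matrices.

**THEOREM 2.** *Let $p=1$, $N\ge d$ and $\log N\le d^{1/3}$. For each $\alpha\in(0,1)$ there are $c,C>0$ such that the following holds for all large $d$ and all $\kappa\ge2$. Put*
$$\mu=\min\{\kappa^2\log N,\ \sqrt{d\log N}\}.$$

*(a) Every $Q$ with condition number at most $\kappa$ has $\mathrm{succ}(Q,m)\ge1-\alpha$ for all $m\ge C\mu$.*

*(b) Some $Q$ of the form (2) has $\mathrm{succ}(Q,m)\le\alpha$ for all $m\le c\mu$.*

The analysis of the Gram attack uses only the stable rank $\|W\|_F^2/\|W\|^2$, which is of order $d$ for a ternary key.

**COROLLARY 3.** *Under the assumptions of Theorem 2, let $Q$ be uniform on the invertible matrices in $\{0,\pm1\}^{d\times d}$. Then $\mathrm{succ}(Q,m)\ge1-\alpha$ for $m\ge C(\alpha)\log N$ and large $d$, even if the ciphertexts are rounded to integers.*

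Both proofs are in Appendix C.

## 5 RELATED WORK

**Learning on Transformed Data:** PAC security was introduced in [2] and developed in [1]. Both give sufficient conditions for particular keys. Carlini et al. [5] attack InstaHide [4] and prove barriers to indistinguishability for encodings that support learning. The closest later work is by Xiao, Suh and Devadas [3]. They rule out worst-case cryptographic security for learnable encodings, and bound the leakage of matrix masking, mixing and permutation when noise is added. Specific multiplicative masks are analyzed in [11, 12, 13]. Our Gram attack is in the spirit of the attacks on distance-preserving maps surveyed in [11]. We know of no earlier determination of a reconstruction threshold optimized over all keys, or of its dependence on the condition number.

**Unknown Correspondence:** Unlabeled sensing and shuffled regression [6, 7] exploit linear dependencies among more than $d$ samples. Our attacks use $o(d)$ samples, where no such dependencies exist. Sharp thresholds for Gaussian graph matching are due to Ganassali [9] and to Wu, Xu and Yu [8]. From [8] we borrow the idea of separately bounding the part of a score that depends only on the fixed points. Recent work [10] matches correlated Gaussian databases under unknown rotations. In our problem the unknown map is any invertible matrix, and the defender chooses its law.

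**Triangular Invariance:** The bias $m+1-2i$ is classical and appears in the covariance estimator of James and Stein [14]. The information carried by a frame is a Furstenberg entropy of the flag manifold [15]. Sayag and Shalom [16] study how close to invariant a measure on a countable group can be, and relate the answer to boundary actions. That viewpoint motivates our use of frames, although the proofs do not rely on it.

## 6 CONCLUSION

Against a known Gaussian pool, a secret matrix and a secret correspondence together protect at best $(1+o(1))\sqrt{12d\log N}$ samples. For polynomial pools, redesigning the key raises the budget from at most logarithmic to this value, and no key independent of the pool goes further.

Our attacks enumerate injections, and the threshold for efficient adversaries remains open. The results do not cover nonlinear transforms, fresh noise for each sample, or a growing number of patches, as in the CNN transform of [1]. We have not studied training accuracy under the new keys.

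## A STANDARD FACTS AND TWO LEMMAS

Here $c$ and $C$ denote positive constants.

**(F1) Bartlett decomposition [17].** Let $X$ be an $m\times n$ Gaussian matrix with frame $U$. Then $U$ is Haar and independent of $T=U^TX$. The entries of $T$ are independent, with $T_{ii}\sim\chi_{m-i+1}$, zeros below the diagonal and standard normals above it. Also, a $b\times b$ upper triangular matrix $P$ with independent entries, diagonal $\chi_s,\dots,\chi_{s-b+1}$ and standard normals above it has $P^TP\sim\mathcal W_b(s)$.

**(F2) Rotations [18].** If $f$ is $K$-Lipschitz on $SO(m)$ in the Frobenius norm, then $\Pr(|f-\mathbb Ef|>t)\le2e^{-cmt^2/K^2}$.

**(F3) Hanson–Wright [18].** If $\xi$ has independent, centered, uniformly sub-Gaussian entries, then
$$\Pr(|\xi^TA\xi-\mathbb E\xi^TA\xi|>t)\le2\exp\big(-c\min\{t^2/\|A\|_F^2,\ t/\|A\|\}\big).$$

**(F4) Singular values [18, 19].** An $m\times m$ Gaussian matrix has $\Pr(s_{\min}\le t/\sqrt m)\le Ct$. For an $m\times d$ Gaussian matrix $X$ and $\|M\|\le1$, we have $\Pr(\|XM\|>\|M\|_F+\sqrt m+t)\le e^{-t^2/2}$.

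**(F5) Gaussian isoperimetry [18].** Let $f$ be $K$-Lipschitz on a subset $\Omega$ of standard Gaussian space. If $\Pr(\Omega\cap\{f\le b\})\ge1/2$, then $\Pr(\Omega\cap\{f>b+Kt\})\le e^{-t^2/2}$. Indeed, the two sets are at distance at least $t$.

**Lemma A.1.** *Let $A\sim\mathcal W_m(r)$ and $A'\sim\mathcal W_m(s)$ be independent, with $r\ge m+4$. For $0<u\le1$,*
$$\mathcal H(A+uA')-\mathcal H(A)\le\frac{u^2s\,m(m+3)}{4(r-m-3)}.$$

*Proof.* For independent $A,B_1,B_2$, data processing gives $\mathcal I(B_2;A+B_1+B_2)\le\mathcal I(B_2;A+B_2)$. Entropy increments are therefore subadditive, as in [20]. It suffices to treat $s=1$, so let $A'=zz^T$ for a standard Gaussian column $z$.

The Wishart density with real parameter $\nu\ge r$ is
$$q_\nu(A)=\exp\Big(\tfrac{\nu-m-1}{2}\log\det A-\tfrac12\operatorname{tr}A-\varphi(\nu)\Big).$$
Here $\varphi'(r)=\frac12\mathbb E\log\det A$. With $\psi$ the digamma function,
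$$\varphi''(\nu)=\frac14\sum_{i=1}^m\psi'\Big(\frac{\nu-i+1}{2}\Big)\le\frac{m}{2(r-m-1)}.$$
The variable $w=z^TA^{-1}z$ is distributed as a ratio $\chi^2_m/\chi^2_{r-m+1}$ of independent variables [17]. Thus
$$\mathbb Ew=\frac{m}{r-m-1},\qquad \mathbb Ew^2=\frac{m(m+2)}{(r-m-1)(r-m-3)}.$$
Bound $\mathcal H(A+uzz^T)$ by its cross-entropy against $q_{r+u}$, and use $\det(A+uzz^T)=(1+uw)\det A$. The increment is at most
$$\big[\varphi(r+u)-\varphi(r)-u\varphi'(r)\big]+\frac{um}{2}-\frac{r-m-1}{2}\,\mathbb E\log(1+uw).$$
The bracket is at most $u^2m/(4(r-m-1))$. Since $\log(1+x)\ge x-x^2/2$ for $x\ge0$, the rest is at most $u^2m(m+2)/(4(r-m-3))$. ∎

**Lemma A.2.** *In (F1), let $m\to\infty$, $m=o(n)$ and $S=XX^T$. Fix $k$, and let $T^\circ$ keep only the diagonal blocks of $T$ indexed by $I_1,\dots,I_k$.*

*(i) The law of $(S,U)$ has a density $\Lambda_0$ relative to the product of its marginals. Under the joint law, $\log\Lambda_0$ has mean $(1+o(1))\|\rho\|^2/n$ and variance $O(\|\rho\|^2/n)$.*

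*(ii) $\mathcal I(S;T^\circ\mid U)\le(3/k+o(1))\|\rho\|^2/n$.*

*Proof.* Write $U^TSU=TT^T=BB^T$, with $B$ upper triangular with positive diagonal. The matrix $B$ comes from orthogonalizing the rows of $T$ from last to first.

Take any partition of $[m]$ into consecutive intervals, and let subscripts denote blocks. Suppose interval $i$ ends at index $e$. The later rows of $T$ span an $(m-e)$-dimensional subspace of the last $n-e$ coordinates. On these coordinates, the rows in interval $i$ are fresh standard Gaussian vectors. Their components in the subspace form the blocks $B_{ij}$ for $j>i$. Their other $n-m$ components give
$$B_{ii}B_{ii}^T=T_{ii}T_{ii}^T+A_i,\qquad A_i\sim\mathcal W_{b_i}(n-m), \tag{3}$$
where $b_i$ is the size of the interval. The matrices $T_{ii}$, $A_i$ and $B_{ij}$ ($j>i$) are all independent, and each such $B_{ij}$ is Gaussian.

(i) Use intervals of size one. By (3), the variables $t_i=B_{ii}^2$ are independent with laws $\chi^2_{n-i+1}$. Under the product of the marginals, $U^TSU$ is Wishart and independent of $U$. Then $B$ has the same description, except that $t_i\sim\chi^2_{n-m+i}$. The two lists of degrees of freedom are reversals of each other, so the normalizing constants cancel and
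$$\Lambda_0=\prod_i t_i^{\rho_i}.$$
We have $\mathbb E\log t_i-\mathbb E\log t_j=(1+o(1))(j-i)/n$, uniformly in $i<j$. Hence
$$\mathbb E\log\Lambda_0=\frac12\sum_{i<j}(\mathbb E\log t_i-\mathbb E\log t_j)=(1+o(1))\frac{m^3-m}{12n}.$$
The variance bound follows from $\operatorname{Var}\log t_i=O(1/n)$.

(ii) Use the intervals $I_1,\dots,I_k$. By (3) and independence,
$$\mathcal I(S;T^\circ\mid U)=\sum_i\big[\mathcal H(T_{ii}T_{ii}^T+A_i)-\mathcal H(A_i)\big].$$
By (F1), $T_{ii}^TT_{ii}\sim\mathcal W_{b_i}(s_i)$ for some $s_i\le m$. The matrix $T_{ii}T_{ii}^T$ has the same eigenvalues, so its conjugate by an independent Haar matrix has this Wishart law too. Random conjugation preserves the law of $A_i$ and, by concavity, cannot decrease entropy. Lemma A.1 now bounds the sum by
$$\sum_i\frac{m\,b_i(b_i+3)}{4(n-2m-3)}=(1+o(1))\frac{m^3}{4kn}.\qquad∎$$

## B PROOF OF THEOREM 1

By Lemma 2.2 and monotonicity, it suffices to study link at $m=(\gamma+o(1))m_*$ for fixed $\gamma\ne1$. Put $v=p\|\rho\|^2$ and $h=v/n$. Then
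$$1\ll\log N\ll m\ll n,\qquad h=(\gamma^2+o(1))\,m\log N. \tag{4}$$
In particular, $N^m=e^{o(m^2)}$ and $m=o(h)$. The *overlap* of $\pi$ is the fraction of indices $i$ with $\pi(i)=\sigma(i)$. Both parts of the theorem follow from one counting lemma.

### B.1 Counting High Scores

**Lemma B.1.** *Fix $\beta>0$. For every key, w.h.p. $\mathrm{Score}(\sigma)=(2+o(1))v$. Moreover, w.h.p., simultaneously for all $\theta$, the number of injections with overlap $\theta$ and score at least $(2-\beta)v$ is at most*
$$\exp\big((1-\theta)m\log N-(1-\theta^2)h+2\beta h\big). \tag{5}$$

*Proof.* By Lemma 3.1 and symmetry, take $W=I$ and $\sigma(i)=i$. Consider one patch and drop its index.

Let $R^\pi$ be the $N\times N$ matrix with $R_{ij}$ in position $(\pi(i),\pi(j))$ and zeros elsewhere. Let $J$ be the set of fixed points of $\pi$, so $|J|=\theta m$. Let $R_J$ be the restriction of $R$ to $J\times J$, padded with zeros. Each of these matrices has operator norm at most $m/2$.

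Split the patch of $Z$ as $[Z_1\mid Z_2]$, where $Z_1$ has $m$ columns. By (F1), $\mathbb E[Z_1Z_1^T\mid U]=mI+2R^\sigma$. Set
$$E_1=Z_1Z_1^T-mI-2R^\sigma,\qquad E_2=Z_2Z_2^T-(n-m)I.$$
The matrix $E_2$ is independent of $Z_1$, and hence of $U$. Since $\operatorname{tr}R^\pi=0$, this patch contributes
$$2\langle R^\pi,R^\sigma\rangle+\langle R^\pi,E_1\rangle+\langle R_J,E_2\rangle+\langle R^\pi-R_J,E_2\rangle \tag{6}$$
to the score. We control the first three terms uniformly in $\pi$. Let $t\in(0,1)$ be an arbitrary constant.

*First term.* Conjugation invariance and $\operatorname{tr}R=0$ give
$$\mathbb ER_{ij}R_{i'j'}=\frac{\|\rho\|^2}{m^2+m-2}\Big(\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'}-\frac2m\delta_{ij}\delta_{i'j'}\Big).$$
So both $\langle R^\pi,R^\sigma\rangle$ and $\|R_J\|_F^2$ have mean $(\theta^2+O(1/m))\|\rho\|^2$. Both are $O(m^{5/2})$-Lipschitz in $U$. Column signs do not affect $R$, so we may take $U\in SO(m)$. By (F2), a deviation of $tm^3$ has probability at most $2e^{-ct^2m^2}$. A union bound shows that w.h.p. both quantities equal $(\theta^2+o(1))\|\rho\|^2$ for all $\pi$.

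*Second term.* Given $U$, the matrix $Z_1$ has a mean of operator norm at most $\sqrt m$. Its centered part is a linear isometric image of a vector $\xi$ as in (F3). Thus $\langle R^\pi,E_1\rangle$ is a linear form in $\xi$ plus a centered quadratic form. The linear form has coefficient norm $O(\sqrt m\|\rho\|)=O(m^2)$. The quadratic form has Frobenius norm $O(m^2)$ and operator norm $O(m)$. By the sub-Gaussian tail bound and (F3), a deviation of $tm^3$ has probability at most $4e^{-ct^2m^2}$. So w.h.p. this term is $o(v)$ for all $\pi$.

*Third term.* For fixed symmetric $\Delta$ and $2|\lambda|\|\Delta\|<1$, diagonalizing $\Delta$ gives
$$\log\mathbb Ee^{\lambda\langle\Delta,E_2\rangle}\le\frac{n\lambda^2\|\Delta\|_F^2}{1-2|\lambda|\|\Delta\|}. \tag{7}$$
Taking $\lambda=\pm t/(2n)$ yields $\Pr(|\langle R_J,E_2\rangle|>t\|\rho\|^2)\le2e^{-ct^2h}$. There are only $2^m=e^{o(h)}$ sets $J$. So w.h.p. this term is also $o(v)$ for all $\pi$.

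Summing over the patches, w.h.p., for all $\pi$,
$$\mathrm{Score}(\pi)=(2\theta^2+o(1))v+\Xi_\pi,$$
where $\Xi_\pi$ is the sum of the last terms in (6). Since $\Xi_\sigma=0$, the first claim follows.

Now condition only on frames that satisfy the estimates for the first term. In each patch,
$$\|R^\pi-R_J\|_F^2=\|\rho\|^2-\|R_J\|_F^2=(1-\theta^2+o(1))\|\rho\|^2,$$
and $\|R^\pi-R_J\|\le m=o(n)$. The patches are independent, so (7) with $\lambda=1/n$ gives
$$\Pr\big(\Xi_\pi\ge(2-2\theta^2-\beta-o(1))v\big)\le\exp\big(-(1-\theta^2)h+\beta h+o(h)\big).$$
At most $2^mN^{(1-\theta)m}$ injections have overlap $\theta$. Markov's inequality and a union bound over the $m+1$ values of $\theta$ prove (5). ∎

### B.2 Proof of Part (a)

Let $\gamma>1$. By (4), the exponent in (5) is eventually at most
$$-(1-\theta)(1-\gamma^{-2})h+3\beta h.$$
This is negative when $1-\theta>3\beta/(1-\gamma^{-2})$. So w.h.p. no injection with such an overlap scores $(2-\beta)v$ or more, while $\sigma$ does. Since $\beta$ is arbitrary, Algorithm 1 has overlap $1-o(1)$ w.h.p. Lemma 3.1 makes this uniform in the key. ∎

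### B.3 Proof of Part (b)

Let $\gamma<1$ and use the key (1). By (F4), removing the conditioning on $\Gamma$ changes probabilities by $o(1)$, so we remove it.

**Step 1: Simulating the ciphertext.** In one patch, write $XO=UT$ as in (F1), so that $Y=UTD\Gamma$. We compare $Y$ with $Y'=UT^\circ D\Gamma$, conditionally on $(Z,\sigma,O)$.

Let $\Gamma_i$ be the rows of $\Gamma$ in $I_i$. Block row $i$ of $TD\Gamma$ is
$$a_iT_{ii}\Gamma_i+\sum_{j>i}a_jT_{ij}\Gamma_j,$$
and that of $T^\circ D\Gamma$ is the first term alone. Reveal $\Gamma_{k+1}$, and then the block rows from last to first. At stage $i$, the revealed data determine all $\Gamma_j$ with $j>i$. The two conditional laws are therefore Gaussians that differ by a shift. By the chain rule, the Kullback–Leibler divergence between the laws of $Y$ and $Y'$ is at most
$$\frac12\sum_i\mathbb E\Big\|\sum_{j>i}\frac{a_j}{a_i}T_{ii}^{-1}T_{ij}\Gamma_j\Big\|_F^2\le\frac{n}{2d^4}\max_i\|T_{ii}^{-1}\|^2\,\|T\|_F^2 .$$
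Each $T_{ii}^{-1}$ is a block of the inverse of the leading $m\times m$ part of $T$. By (F4), w.h.p. that inverse has norm at most $\sqrt d$. Also $\|T\|_F^2\le2md$ w.h.p. The divergence is then at most $m/d=o(1)$.

By Pinsker's inequality, replacing $Y$ by $Y'$ in all patches costs $o(1)$. The matrix $Y'$ can be generated from $(U,T^\circ)$ and independent randomness. It therefore suffices to bound an adversary who sees $Z$ and $V$, the list of pairs $(U,T^\circ)$ over all patches.

**Step 2: The likelihood of the truth.** Let $S_\pi$ be the list of patch Gram matrices of $Z_\pi$. Since each $O$ is Haar, the law of $V$ given $(Z,\sigma)$ depends only on $S_\sigma$. Let $\Lambda$ be the density of $(S_\sigma,V)$ relative to the product of its marginals. It exists because the mutual information is finite by Lemma A.2. The posterior probability of $\pi$ is proportional to $\Lambda(S_\pi,V)$.

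Write $\log\Lambda(S_\sigma,V)=\sum_l\log\Lambda_0^{(l)}+\iota$, where $\iota$ is the information density of the matrices $T^\circ$ conditional on the frames. By Lemma A.2(i), the sum is $(1+o(1))h$ w.h.p. By Lemma A.2(ii), $\mathbb E\iota\le(3/k+o(1))h$. Since $\mathbb Ee^{-\iota}\le1$, the negative part of $\iota$ has mean at most 1. Markov's inequality gives
$$\Pr\big(\log\Lambda(S_\sigma,V)>(1+2\beta)h\big)\le\frac{3}{k\beta}+o(1). \tag{8}$$

**Step 3: A posterior sample has small overlap.** Compute scores from the frames in $V$. Lemma B.1 applies to them, with the matrices $O$ as the key. Call $\pi$ *typical* if
$$\mathrm{Score}(\pi)\ge(2-\beta)v\quad\text{and}\quad\log\Lambda(S_\pi,V)\le(1+2\beta)h.$$
Draw $\sigma'$ from the posterior, independently of $\sigma$ given $(Z,V)$. Then $(Z,V,\sigma')$ has the law of $(Z,V,\sigma)$. By Lemma B.1 and (8), $\sigma'$ is typical except with probability $3/(k\beta)+o(1)$.

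The average of $\Lambda(S_\pi,V)$ over $\pi$ is the density of $(Z,V)$ relative to the product of its marginals. It is therefore below $e^{-m}$ with probability at most $e^{-m}$. There are at least $(N/e)^m$ injections. So w.h.p. every typical injection has posterior probability at most
$$\exp\big((1+2\beta)h+2m-m\log N\big).$$
Multiplying by (5), the typical injections of overlap $\theta$ have total posterior mass at most
$$\exp\big(-\theta m\log N+\theta^2h+4\beta h+2m\big)\le\exp\big(-\theta(\gamma^{-2}-1)h+4\beta h+o(h)\big).$$
The sum over $\theta\ge5\beta/(\gamma^{-2}-1)$ is $o(1)$. Choosing $\beta=k^{-1/2}$, the expected overlap of $\sigma'$ is at most $C_\gamma k^{-1/2}+o(1)$.

Finally, let $q_{ij}=\Pr(\sigma(i)=j\mid Z,V)$. The best expected fraction of correct guesses is $\mathbb E\frac1m\sum_i\max_jq_{ij}$. By Jensen's inequality, its square is at most $\mathbb E\frac1m\sum_{i,j}q_{ij}^2$, which is the expected overlap of $\sigma'$. Thus
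$$\mathrm{link}(Q,m)\le C_\gamma^{1/2}k^{-1/4}+o(1).$$
A sufficiently large constant $k$ proves part (b). ∎

### B.4 Proof of Remark 1

In each patch, the first $m$ ciphertext columns w.h.p. have least singular value at least $s_{\min}(W)/\sqrt d$, by (F4). Rounding therefore multiplies them on the left by $I+F$, where $\|F\|_F\le md^{-3/2}$. The new frame is that of $(I+F)U$.

For a matrix at small Frobenius distance from an orthogonal matrix, the orthogonal QR factor moves by at most a constant times that distance [21]. So $R$ moves by $O(m^2d^{-3/2})$ in Frobenius norm. W.h.p. $\|Z_\pi\|_F^2\le2md$ for all $\pi$, so every score moves by $O(m^3/\sqrt d)=o(v)$. Distinct records still have distinct ciphertexts, and the argument of B.2 applies. ∎

## C PROOFS OF THEOREM 2 AND COROLLARY 3

### C.1 The Gram Attack

**Lemma C.1.** *Fix $W$ with stable rank $s=\|W\|_F^2/\|W\|^2$. Suppose $\log N\le m\le s$ and $m\log N\le d$. Then w.h.p., uniformly in $W$, the Gram attack errs on a fraction at most $C\sqrt{d\log N/(sm)}$ of the indices.*

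*Proof.* Take $\sigma(i)=i$. Scale $W$ so that $M=WW^T$ has norm 1. Then $\operatorname{tr}M=s$ and $\|M\|_F^2\le s$. Write $G=\mathrm{off}(XMX^T)$ and $G_\pi=\mathrm{off}(Z_\pi Z_\pi^T)$, so that $f_\pi=\langle G,G_\pi\rangle$.

For $i\ne j$, the $(i,j)$ term of $f_\pi$ has mean $s$ if $\{\pi(i),\pi(j)\}=\{i,j\}$, and mean zero otherwise. If $\pi$ has overlap $\theta$, it follows that
$$\mathbb Ef_\sigma=sm(m-1),\qquad \mathbb Ef_\pi\le s(\theta^2m^2+m). \tag{9}$$

Let $\Omega_\pi$ be the event that
$$\|XM\|\le3\sqrt s,\quad \|Z_\pi\|\le4\sqrt d,\quad \|G\|_F\le8m\sqrt s,\quad \|G_\pi\|_F\le18m\sqrt d.$$
W.h.p. these events hold for all $\pi$ at once. The first two bounds follow from (F4), with $t=\sqrt s$ and $t=2\sqrt{m\log N}$ respectively. Where they hold, $G$ and $G_\pi$ are Lipschitz in $Z$ in Frobenius norm, with constants $6\sqrt s$ and $8\sqrt d$. Also $\mathbb E\|G\|_F^2\le m^2s$ and $\mathbb E\|G_\pi\|_F^2\le m^2d$. The last two bounds then follow from Markov's inequality and (F5), with $t=m$ and $t=2\sqrt{m\log N}$.

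On $\Omega_\pi$, the function $f_\pi$ is therefore $O(K)$-Lipschitz, where $K=m\sqrt{ds}$. Everywhere,
$$\|\nabla f_\pi\|\le2\|G_\pi\|_F\|XM\|+2\|G\|_F\|Z_\pi\|.$$
The $L^4$ norms of these four factors have the orders listed in $\Omega_\pi$. This follows from (F4) for the operator norms, and from Minkowski's inequality over the entries for the Frobenius norms. The Gaussian Poincaré inequality gives $\operatorname{Var}f_\pi\le\mathbb E\|\nabla f_\pi\|^2=O(K^2)$.

By Chebyshev's inequality, (F5) applies to $\pm(f_\pi-\mathbb Ef_\pi)$ with $b=O(K)$. Take $t=2\sqrt{m\log N}$ and a union bound. W.h.p.,
$$\max_\pi|f_\pi-\mathbb Ef_\pi|=O\big(K\sqrt{m\log N}\big). \tag{10}$$
A maximizer has $f_\pi\ge f_\sigma$. By (9) and (10), its overlap satisfies
$$1-\theta\le1-\theta^2\le\frac2m+O\Big(\sqrt{\frac{d\log N}{sm}}\Big).$$
Since $s\le d$, the last term absorbs $2/m$. ∎

### C.2 Proof of Theorem 2(a)

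A key of condition number at most $\kappa$ has stable rank at least $d/\kappa^2$. Let $m_1=\lceil C_1\kappa^2\log N\rceil$, where $C_1\ge1$ is large in terms of $\alpha$.

Suppose first that $m_1\le\min\{d/\kappa^2,\sqrt{d\log N}\}$. Then $\mu=\kappa^2\log N$, and $m_1\log N\le d$ because $\log N\le d^{1/3}$. Lemma C.1 gives $\mathrm{link}(Q,m_1)\ge1-\alpha/2$, and Lemma 2.2 finishes this case.

Otherwise $\sqrt{d\log N}\le2C_1\kappa^2\log N$. Then $m\ge8C_1\mu$ implies $m\ge4\sqrt{d\log N}$, and Theorem 1(a) applies because $4>\sqrt{12}$. ∎

### C.3 Proof of Theorem 2(b)

Use the key (2) with $m=\lfloor c\mu\rfloor+1=o(d)$, and put $u=\kappa^{-2}\le1/4$. Splitting the columns of $XO$ gives
$$S=XX^T=A_1+A_2,\qquad G=YY^T=A_1+uA_2,$$
where $A_1\sim\mathcal W_m(r)$ and $A_2\sim\mathcal W_m(d-r)$ are independent.

Since $O'$ is Haar, $\mathcal I(X;Y)=\mathcal I(X;G)$. Since $O$ is Haar, this equals $\mathcal I(S;G)$. The linear map $(A_1,A_2)\mapsto(S,G)$ has absolute determinant $(1-u)^{m(m+1)/2}$. Hence, by Lemma A.1,
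$$\begin{aligned}
\mathcal I(X;Y)&=[\mathcal H(S)-\mathcal H(A_2)]+[\mathcal H(G)-\mathcal H(A_1)]-\frac{m(m+1)}2\log(1-u)\\
&\le\frac{m(m+3)}4\Big(\frac{r}{d-r-m-3}+\frac{u^2d}{r-m-3}\Big)+m(m+1)u\\
&=O\big(m^2/\kappa^2+m^3/d\big).
\end{aligned}$$

Next, $\mathcal I(\sigma;Y\mid Z)\le\mathcal I(X;Y)$ and $\mathcal H(\sigma)\ge m(\log N-1)$. Fano's inequality, applied to each $\sigma(i)$, gives
$$\mathcal H(\sigma\mid Z,Y)\le m\big(\log2+(1-\mathrm{link}(Q,m))\log N\big).$$
Together these imply
$$\mathrm{link}(Q,m)\le\frac{\mathcal I(X;Y)/m+2}{\log N}=O(c+c^2)+o(1).$$
Choose $c$ small and apply Lemma 2.2. ∎

### C.4 Proof of Corollary 3

W.h.p. a uniform ternary matrix is invertible, with $\|W\|_F^2\ge d^2/2$ and $\|W\|=\Theta(\sqrt d)$. Its stable rank is then $\Theta(d)$, and Lemma C.1 applies with $m=\lceil C\log N\rceil$.

It remains to handle rounding. After scaling to $\|W\|=1$, the rounding error in $Y$ has Frobenius norm $O(\sqrt m)$, while $\|Y\|=O(\sqrt d)$ w.h.p. So $YY^T$ moves by $O(\sqrt{md})$ in Frobenius norm. On $\Omega_\pi$, the score $f_\pi$ moves by $O(m^{3/2}d)=O(K\sqrt m)$, which is absorbed in (10).

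Before scaling, distinct drawn records w.h.p. have ciphertexts at distance $\Theta(d)$, while rounding moves each by $O(\sqrt d)$. Repetitions therefore remain identifiable, and the reduction of Lemma 2.2 applies. ∎
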